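# Lower Bounds for the Set Multicover Problem in Uniform Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract** Fix $b\ge 2$ and $\Delta\ge b+2$. SET $b$-MULTICOVER asks for a smallest set of edges of a hypergraph that covers every vertex at least $b$ times. El Ouali, Munstermann and Srivastav (Algorithmica 74(2):574–588, 2016) showed that randomized rounding with repairing beats the ratio $\Delta-b+1$ when the maximum degree is $\Delta$ and the edge size is bounded, in particular on $l$-uniform hypergraphs. We study how far the ratio on this class can be lowered for large $l$. The best previous ratio known to us is $\Delta/b-\Theta(1/l)$. Our hardness results assume the unique games conjecture and $\mathcal{NP}\not\subseteq\mathcal{BPP}$. If $b$ divides $\Delta$, we prove that the optimal ratio in randomized polynomial time is
$$\frac{\Delta}{b}-l^{-\frac{b}{\Delta+b}+o(1)},$$
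whereas the integrality gap of the linear relaxation is $\Delta/b-\Theta(l^{-b/\Delta})$. If the hypergraph is $l$-uniform and $\Delta$-regular, rounding with repairing achieves $\Delta/b-\Omega(l^{-1/(\Delta-b)})$, and we prove that this exponent is optimal if and only if $\Delta\le b(b-1)$. For the other parameters we give upper and lower bounds on the exponent, which in general do not meet.

## 1 Introduction

Let $\mathcal H=(V,\mathcal E)$ be a hypergraph with $n$ vertices and $m$ edges. A *set $b$-multicover*, or cover for short, is a set $C\subseteq\mathcal E$ that contains at least $b$ edges through each vertex. SET $b$-MULTICOVER asks for a cover of the smallest possible size, which we denote by $\mathrm{Opt}$.

Throughout, the integers $b\ge2$ and $\Delta\ge b+2$ are fixed, and
$$\delta:=\Delta-b+1,\qquad q:=\Delta/b,\qquad \mu:=b/\Delta .$$
Let $\mathcal U_l$ be the class of $l$-uniform hypergraphs whose degrees lie between $b$ and $\Delta$. Let $\mathcal R_l\subseteq\mathcal U_l$ consist of the $\Delta$-regular ones. We always assume that $l$ is large in terms of $\Delta$ and $b$. Hidden constants depend only on $\Delta$ and $b$.

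A randomized algorithm *achieves ratio* $\rho$ if it runs in polynomial time and returns a cover that has size at most $\rho\cdot\mathrm{Opt}$ with probability at least $2/3$. On $\mathcal U_l$, taking all edges achieves ratio $q$. We therefore call $q-\rho$ the *gain* of the algorithm.

### 1.1 Previous Work

For arbitrary edge sizes, Hall and Hochbaum [10] obtained the ratio $\delta$, and Peleg et al. [19] conjectured that no smaller constant is possible. Under the unique games conjecture this follows from Khot and Regev [14] and a padding reduction, see Gorgi et al. [8].

El Ouali, Munstermann and Srivastav [6] combined LP-based randomized rounding with repairing. For maximum edge size $l$ they gave the ratio $\delta\big(1-\frac{11(\Delta-b)}{72l}\big)$, and they singled out uniform hypergraphs with constant $l$ as a class on which the conjecture fails. Gorgi et al. [7, Theorem 6] treated nearly uniform hypergraphs. On $\mathcal U_l$ their ratio is $q-(q-1)/l$. We know of no lower bound for this class that accounts for the dependence on $l$.

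For $b=1$ more is known. Krivelevich [15] obtained gains polynomial in $1/l$ from linear programming. For vertex cover in graphs ($b=1$, $\Delta=2$), Halperin [11] raised the gain to order $\ln\ln l/\ln l$ by semidefinite programming. Austrin et al. [3] showed that this is optimal for graphs of bounded degree under the unique games conjecture.

### 1.2 Our Results

Assume the unique games conjecture and $\mathcal{NP}\not\subseteq\mathcal{BPP}$. We show that for $b\ge2$ and $\Delta\ge b+2$ no gain of Halperin's order exists on uniform hypergraphs. The gain is always polynomially small in $l$.

In the following table an entry $r$ stands for the gain $l^{-1/r}$, up to logarithmic factors. Only the last column uses the complexity assumptions.

| Class | Condition | LP relaxation (Theorem 3) | Achievable (Theorems 3, 5) | Cannot be beaten (Theorem 4) |
|---|---|---|---|---|
| $\mathcal U_l$ | $b$ divides $\Delta$ | $q$ | $q+1$ | $q+1$ |
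| $\mathcal U_l$ | otherwise | $\lceil q\rceil$ | $q+1$ if $\delta\ge q+4$, else $\lceil q\rceil$ | $\lceil q\rceil+1$ |
| $\mathcal R_l$ | $\Delta\le b(b-1)$ | $\delta-1$ | $\delta-1$ | $\delta-1$ |
| $\mathcal R_l$ | otherwise | $\delta-1$ | $\delta-(b-1)^2/\delta$ | $\delta$ |

The first and third rows are tight. For example, for $b=2$ and $\Delta=4$ the optimal ratio is $2-l^{-1/3+o(1)}$. The other two rows leave a gap. The last two rows nevertheless decide, for all $b\ge 2$ and $\Delta\ge b+2$, whether the hybrid method of [6] gives the optimal exponent on $\mathcal R_l$.

Several of our tools are known.

- Hardness from pairwise independence is due to Austrin and Mossel [4]. The case without negations is treated in [2], and symmetric constraints in [9].
- Reducing degrees by sampling appears in [3, 21].
- Rounding with a Gaussian threshold goes back to Karger et al. [12]. Bhattiprolu et al. [5] apply semidefinite rounding to hypergraphs of low discrepancy and find a square-root threshold akin to our condition $\Delta\le b(b-1)$.

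The new point is the role of vertices that have degree below $\Delta$ or are covered more than $b$ times. If $\mathrm{Opt}\le(\mu+\epsilon)m$, they form an $O(\epsilon)$ fraction of all vertices. Our lower bound puts the hard constraints on this small fraction, and our algorithm exploits that the fraction cannot be larger. When $\Delta\le b(b-1)$, the hard constraints fit on exactly covered vertices of degree $\Delta$.

Section 2 collects tools, and Sect. 3 determines the integrality gaps. The hardness results are proved in Sect. 4 and complemented by an algorithm in Sect. 5. Open questions follow in Sect. 6.

## 2 Definitions and Tools

Let $\Gamma(v)$ be the set of edges containing $v$, and let $d(v):=|\Gamma(v)|$. For $x\in[0,1]^{\mathcal E}$ and $S\subseteq \mathcal E$ write $x(S):=\sum_{E\in S}x_E$. The relaxation $b$-LP minimizes $x(\mathcal E)$ over $x\in[0,1]^{\mathcal E}$ subject to $x(\Gamma(v))\ge b$ for all $v$. Its value is $\mathrm{Opt}^*$. The *integrality gap* of a class is the supremum of $\mathrm{Opt}/\mathrm{Opt}^*$ over the class.

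On $\mathcal U_l$, double counting gives
$$nb\le l\cdot \mathrm{Opt}^*,\qquad nb\le ml\le n\Delta,\qquad\text{hence}\quad m\le q\cdot\mathrm{Opt}^*. \tag{1}$$
Since $b(\delta-1)-\Delta=(b-1)(\delta-2)-1$, we have
$$\delta\ge q+1,\quad\text{with equality only for }(\Delta,b)=(4,2). \tag{2}$$
For $z_0:=\delta\mu$ we have $z_0-1=\frac{(b-1)(\delta-1)}{\Delta}$, $b-z_0=\frac{b(b-1)}\Delta$ and $1-\mu=\frac{\delta-1}{\Delta}$. Therefore
$$(z_0-1)(b-z_0)=\frac{(b-1)^2}{\delta}\,z_0(1-\mu). \tag{3}$$
Note that $\Delta\le b(b-1)$ is equivalent to $\delta\le(b-1)^2$.

A standard normal variable $g$ satisfies $\Pr(g\ge t)\le e^{-t^2/2}$ for $t\ge0$, and $\Pr(g\ge t)\ge e^{-t^2/2}/(6t)$ for $t\ge1$. We also need the Chernoff bound.

**Theorem 1** (see [16]) *Let $Z$ be a sum of independent $\{0,1\}$-variables with $\mathbb E(Z)\le\nu$, and let $0<a\le\nu$. Then $\Pr(Z\ge\nu+a)\le\exp(-a^2/(3\nu))$.*

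A *unique game* consists of a biregular bipartite graph with sides $A$ and $W$, and a permutation $\pi_{aw}$ of $[R]$ for every edge $aw$. A labeling $\lambda:A\cup W\to[R]$ satisfies $aw$ if $\lambda(a)=\pi_{aw}(\lambda(w))$. The *value* of the game is the largest fraction of edges satisfied by one labeling.

The *unique games conjecture* [13, 14] says that for every $\zeta>0$ there is an $R$ such that distinguishing value at least $1-\zeta$ from value at most $\zeta$ is $\mathcal{NP}$-hard. A proof has been announced in [18]. We keep the conjecture as an explicit hypothesis.

Equip $\{0,1\}^R$ with the product measure in which every bit has mean $\mu$. For $f:\{0,1\}^R\to[0,1]$ let $\hat f(T)$, $T\subseteq[R]$, be the Fourier coefficients with respect to this measure, and put
$$\mathrm{Inf}_j^{\le d}(f):=\sum_{T\ni j,\ |T|\le d}\hat f(T)^2 .$$
This quantity is convex in $f$ and at most $1$, and its sum over $j$ is at most $d$.

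**Theorem 2** (Mossel [17], see [4, Theorem 2.5]) *Let $\mathcal D$ be a pairwise independent distribution on $\{0,1\}^k$ with full support and all means $\mu$. For every $\eta>0$ there are $\tau,d>0$ such that the following holds for all $R$. Let $\xi_1,\dots,\xi_k$ be the rows of a $k\times R$ matrix whose columns are independent samples from $\mathcal D$. If $f:\{0,1\}^R\to[0,1]$ has $\mathrm{Inf}^{\le d}_j(f)<\tau$ for all $j$, then*
$$\mathbb E\prod_{i=1}^kf(\xi_i)\ge(\mathbb Ef)^k-\eta.$$

## 3 The Hybrid Algorithm and the Integrality Gap

Both of our algorithms choose a set $F\subseteq\mathcal E$ and discard a random subset $D\subseteq F$. They then *repair* $\mathcal E\setminus D$: while some vertex is covered fewer than $b$ times, a discarded edge through it is put back.

Given $F$, we call a pair $(v,S)$ *critical* if $S\subseteq F\cap\Gamma(v)$ and $|S|=d(v)-b+1$. Each vertex occurs in at most $2^\Delta$ critical pairs.

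**Lemma 1** *Let $\mathcal H\in\mathcal U_l$, and let $C$ be the cover obtained by repairing $\mathcal E\setminus D$.*

*(i) If $Y$ is the number of critical pairs $(v,S)$ with $S\subseteq D$, then $m-|C|\ge|D|-Y$.*

*(ii) If $\mathbb E(m-|C|)\ge\beta m$ with $\beta\ge1/l$, then the best of $4l$ independent runs has size at most $(q-\beta/2)\mathrm{Opt}^*$ with probability at least $2/3$.*

*Proof* (i) Let $v$ lie in $i$ edges of $D$, and put $j=d(v)-b+1$. Then $v$ lacks $\max\{0,i-j+1\}\le\binom ij$ edges. Now sum over $v$.

(ii) As $m-|C|\le m$, one run has $m-|C|\ge\beta m/2$ with probability at least $\beta/2$. All runs fail with probability at most $e^{-2}$. The bound on the size follows from (1). ∎

Let $x$ be feasible for $b$-LP and let $0<\sigma\le\mu$. We call a vertex $v$ *tight* if $d(v)=\Delta$ and $x(\Gamma(v))\le b+\sigma$. Otherwise we call it *loose*.

**Lemma 2** *Let $\mathcal H\in\mathcal U_l$.*

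*(i) Every critical pair $(v,S)$ has $x(S)\ge1$. If $x_E\le\mu+\frac1{2\Delta^2}$ for all $E\in S$, then $|S|\ge q$.*

*(ii) If $x(\mathcal E)\le(\mu+\epsilon)m$, then at most $\epsilon ml/\sigma$ vertices are loose.*

*Proof* (i) Only $b-1$ edges of $\Gamma(v)$ lie outside $S$, so $x(S)\ge1$. If $|S|<q$, then $|S|b\le\Delta-1$. Under the stated bound on $x_E$ this gives $x(S)\le1-\frac1\Delta+\frac1{2\Delta}<1$, a contradiction.

(ii) The number
$$x(\Gamma(v))-\mu d(v)=\big(x(\Gamma(v))-b\big)+\mu\big(\Delta-d(v)\big)$$
is non-negative for every $v$, and at least $\sigma$ for loose $v$. Its sum over all vertices is $l\,x(\mathcal E)-\mu ml\le\epsilon ml$. ∎

The first algorithm is a variant of the hybrid algorithm of [6]. Its analysis is the usual deletion method [1].

---

**Algorithm 1:** Independent rounding with repairing

**Input:** $\mathcal H\in\mathcal U_l$ and $s\in(0,1)$  
**Output:** A cover $C$

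1. Compute an optimal solution $x$ of $b$-LP and set $F:=\{E: x_E\le\mu+\frac1{2\Delta^2}\}$.
2. Put every edge of $F$ into $D$ independently with probability $s$. Repair $\mathcal E\setminus D$.
3. Return the best cover from $4l$ independent runs of step 2.

---

Our examples are built from *auxiliary hypergraphs*. These may have repeated or empty edges, and all their edges have size at most $l-1$. Every vertex is of one of two kinds:

- a *full* vertex has degree $\Delta$ and must be covered $b$ times;
- a *light* vertex has degree between $1$ and $\delta$ and must be covered once.

For such a hypergraph $\mathcal G$ let $\mathrm{Opt}(\mathcal G)$ and $\mathrm{Opt}^*(\mathcal G)$ refer to these demands, and put
$$P(\mathcal G):=\frac\Delta l\Big(\#\{\text{light vertices}\}+\sum_E(l-|E|)\Big).$$

**Lemma 3** *For fixed $l$, an auxiliary hypergraph $\mathcal G$ can be turned in polynomial time into a hypergraph $\mathcal H\in\mathcal U_l$ without repeated edges such that*
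$$\mathrm{Opt}(\mathcal G)\le l^{-\Delta}\,\mathrm{Opt}(\mathcal H)\le\mathrm{Opt}(\mathcal G)+P(\mathcal G),\qquad l^{-\Delta}\,\mathrm{Opt}^*(\mathcal H)\le\mathrm{Opt}^*(\mathcal G)+P(\mathcal G).$$
*If all light vertices have degree $\delta$, then $\mathcal H\in\mathcal R_l$.*

*Proof* Add to every edge $E$ exactly $l-|E|\ge1$ new vertices of degree one. Put $t(v)=0$ for full vertices, $t(v)=b-1$ for light vertices, and $t(v)=\Delta-1$ for new vertices.

Take $l^\Delta$ disjoint copies of this hypergraph, indexed by the grid $[l]^\Delta$. For each vertex $v$, each direction $i\le t(v)$ and each grid line in direction $i$, add a *padding edge* consisting of the $l$ copies of $v$ along that line. There are $l^{\Delta-1}\sum_vt(v)\le l^\Delta P(\mathcal G)$ padding edges, and each copy of $v$ lies in $t(v)$ of them.

All edges of the resulting hypergraph $\mathcal H$ are distinct and have size $l$. A copy of a light vertex $v$ has degree $d(v)+b-1\in[b,\Delta]$. All other vertices have degree $\Delta$.

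A cover of $\mathcal H$ meets the demands of $\mathcal G$ within each copy. Conversely, an integral or fractional solution for $\mathcal G$ in every copy, together with all padding edges, is feasible for $\mathcal H$. ∎

**Theorem 3** *The integrality gap of $b$-LP is $q-\Theta(l^{-1/r})$, where $r=\lceil q\rceil$ for $\mathcal U_l$ and $r=\delta-1$ for $\mathcal R_l$. In both cases Algorithm 1 with a suitable $s$ achieves ratio $q-\Omega(l^{-1/r})$.*

*Proof* We start with the upper bound. By (2) we have $2\le r\le\delta-1$. Put $\epsilon=l^{-1/r}$ and $s=c\epsilon$ for a small constant $c>0$. If $\mathrm{Opt}^*>(\mu+\epsilon)m$, then every cover has size at most $m\le(q-\Omega(\epsilon))\mathrm{Opt}^*$.

Otherwise $|F|=\Omega(m)$ by Markov's inequality. By Lemma 2 with $\sigma=\mu$, at most $q\epsilon ml$ vertices have degree below $\Delta$, and their critical sets have size at least $\lceil q\rceil$. In $\mathcal R_l$ there are no such vertices. All other critical sets have size $\delta\ge r+1$. Thus
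$$\mathbb E|D|=\Omega(c\epsilon m),\qquad \mathbb E(Y)=O(\epsilon ml\,s^r+ml\,s^{r+1})=O(c^2\epsilon m).$$
For small $c$, Lemma 1 yields a cover of size at most $(q-\Omega(\epsilon))\mathrm{Opt}^*$.

For the lower bound we index the edges of an auxiliary hypergraph $\mathcal G$ by $\mathbb Z_M$, and describe each vertex by the set of edges containing it. *Adding the orbit* of a $\Delta$-set $T\subseteq\mathbb Z_M$ means adding $M$ full vertices $T+a$, $a\in\mathbb Z_M$. This increases every edge size by $\Delta$.

- For $\mathcal U_l$ let $M=\lfloor l^{1/r}\rfloor$, and create one light vertex for every $r$-subset of $\mathbb Z_M$.
- For $\mathcal R_l$ let $M=\lfloor(l/(2\Delta))^{1/r}\rfloor$. Extend every $\delta$-set containing $0$ to a $\Delta$-set and add its orbit. Then any $\delta$ edges share a full vertex.

In both cases the edges have a common size of at most $l/2$. Add further orbits until this size lies in $[l-\Delta,l-1]$. Then $P(\mathcal G)=O(1)$. The constant vector $\mu$ is feasible because $r\mu\ge1$, and every integral solution omits fewer than $\delta$ edges. By Lemma 3 the gap is at least
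$$\frac{M-\delta}{\mu M+O(1)}=q-O(l^{-1/r}).\qquad∎$$

## 4 The Lower Bound

We first construct the local distributions. The threshold $b(b-1)$ enters in part (ii).

**Lemma 4** *The following distributions exist, with rational probabilities and with all coordinates of mean $\mu$.*

*(i) For every integer $k\ge q+1$, a pairwise independent distribution on $\{0,1\}^k$ that never produces the zero vector.*

*(ii) If $\Delta\le b(b-1)$, a distribution on the vectors in $\{0,1\}^\Delta$ with exactly $b$ ones whose first $\delta$ coordinates are pairwise independent.*

*Proof* Let $1\le k'\le k$ be integers, put $z=k\mu$, and suppose that
$$z(1-\mu)\le(z-1)(k'-z). \tag{4}$$
Then $1<z<k'$. Consider the two distributions of mean $z$ supported on $\{\lfloor z\rfloor,\lceil z\rceil\}$ and on $\{1,k'\}$. The first has the least variance among all integer distributions of mean $z$, so its variance is at most the binomial variance $z(1-\mu)$. The second has variance $(z-1)(k'-z)$.

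Hence a rational mixture of the two gives a variable $N\in\{1,\dots,k'\}$ with mean $z$ and variance $z(1-\mu)$. It satisfies $\mathbb E(N(N-1))=k(k-1)\mu^2$. Placing $N$ ones uniformly at random among $k$ positions therefore gives pairwise independent bits of mean $\mu$.

(i) For $k'=k$, condition (4) reads $(k-1)\mu\ge1$, which holds.

(ii) Take $k=\delta$ and $k'=\min\{b,\delta\}$. Condition (4) follows from (2) if $k'=\delta$, and from (3) if $k'=b$. Append $b-1$ coordinates and place $b-N$ ones uniformly among them. Each new coordinate has mean $(b-z_0)/(b-1)=\mu$. ∎

The next lemma is the long code reduction of [2, 4], in the form needed here.

**Lemma 5** *Let $\mathcal D$ be a rational distribution on $\{0,1\}^K$ with all means $\mu$ whose first $k$ coordinates are pairwise independent. Let $\eta\in(0,1)$ be rational. Then there is $\zeta>0$ such that, for every fixed $R$, one can construct from a unique game in polynomial time a set $U$ with $|U|\ge1/\eta$ and a sampler of tuples $(e_1,\dots,e_K)\in U^K$ with the following properties.*

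*(i) Each $e_i$ is uniform on $U$. The entries are distinct with probability at least $1-\eta$.*

*(ii) If the value of the game is at least $1-\zeta$, there is $C\subseteq U$ with $|C|=\mu|U|$ such that $(\mathbf 1_C(e_1),\dots,\mathbf 1_C(e_K))$ lies in the support of $\mathcal D$ with probability at least $1-2\eta$.*

*(iii) If the value is at most $\zeta$, then every $I\subseteq U$ satisfies $\Pr(e_1,\dots,e_k\in I)\ge(|I|/|U|)^k-2\eta$.*

*Proof* Let $\mathcal D'$ sample from $\mathcal D$ with probability $1-\eta$, and otherwise sample $K$ independent bits of mean $\mu$. Its first $k$ coordinates are pairwise independent and have full support. Let $\tau,d$ be given by Theorem 2 for these coordinates, and put $\zeta=\min\{\eta/K,\ \eta\tau^2/(4d)\}$.

Let $Q=\lceil K^2/\eta\rceil$. For every pair $(w,y)\in W\times\{0,1\}^R$, the set $U$ contains $Q\,b^{|y|}(\Delta-b)^{R-|y|}$ *clones* of that pair, where $|y|$ is the number of ones in $y$. The sampler works as follows.

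1. Choose a uniform $a\in A$ and independent uniform neighbors $w_1,\dots,w_K$ of $a$.
2. Draw a $K\times R$ matrix with independent columns from $\mathcal D'$. Call its rows $\xi_1,\dots,\xi_K$.
3. Independently for each $i$, let $e_i$ be a uniform clone of $(w_i,\xi_i\circ\pi_{aw_i})$.

(i) The number of clones of a pair is proportional to its probability, so $e_i$ is uniform. Two given entries coincide with probability at most $1/Q$.

(ii) Fix a labeling $\lambda$ that satisfies at least a $1-\zeta$ fraction of the edges. Let $C$ consist of the clones of all pairs $(w,y)$ with $y(\lambda(w))=1$. Then $|C|=\mu|U|$. With probability at least $1-K\zeta$ all edges $aw_i$ are satisfied. In that case $(\mathbf 1_C(e_i))_i$ is column $\lambda(a)$ of the matrix. This column lies outside the support of $\mathcal D$ with probability at most $\eta$.

(iii) Let $f_w(y)$ be the fraction of clones of $(w,y)$ that belong to $I$. Let $f_a(\xi)$ be the average of $f_w(\xi\circ\pi_{aw})$ over the neighbors $w$ of $a$. Then
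$$\Pr(e_1,\dots,e_k\in I)=\mathbb E_a\,\mathbb E\prod_{i=1}^kf_a(\xi_i).$$

Call $a$ *bad* if $\mathrm{Inf}^{\le d}_j(f_a)\ge\tau$ for some $j$, and label it with such a $j$. By convexity, at least a $\tau/2$ fraction of the neighbors $w$ of a bad $a$ have $\mathrm{Inf}^{\le d}_{\pi_{aw}^{-1}(j)}(f_w)\ge\tau/2$. Each $f_w$ has at most $2d/\tau$ coordinates of influence at least $\tau/2$. Label $w$ with a random one of them, and choose all remaining labels arbitrarily.

The expected fraction of satisfied edges is at least $\Pr(a\text{ is bad})\cdot\tau^2/(4d)$. Hence $\Pr(a\text{ is bad})\le\eta$. Theorem 2 and Jensen's inequality now give
$$\Pr(e_1,\dots,e_k\in I)\ge\mathbb E_a(\mathbb Ef_a)^k-2\eta\ge(|I|/|U|)^k-2\eta.\qquad∎$$

**Theorem 4** *Assume the unique games conjecture and $\mathcal{NP}\not\subseteq\mathcal{BPP}$. Let $b\ge2$ and $\Delta\ge b+2$. There is $c=c(\Delta,b)$ such that, for every sufficiently large fixed $l$, no randomized polynomial-time algorithm achieves ratio*
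$$\frac\Delta b-c\Big(\frac{\ln l}{l}\Big)^{\theta}$$
*in any of the following settings:*

*(i) on $\mathcal U_l$ with $\theta=1/(\lceil q\rceil+1)$;*

*(ii) on $\mathcal R_l$ with $\theta=1/\delta$;*

*(iii) on $\mathcal R_l$ with $\theta=1/(\delta-1)$, provided that $\Delta\le b(b-1)$.*

*Proof* Let $\epsilon$ be a rational number between $(\ln l/l)^\theta$ and twice this value. Since $\theta\le1/2$, we have $\epsilon^2l\ge\ln l$.

In case (i) put $k=\lceil q\rceil+1$, and in case (ii) put $k=\delta$. By (2), $q+1\le k\le\delta$. In both cases let $\mathcal D$ consist of a sample from Lemma 4(i), followed by an independent uniform vector of length $\Delta$ with exactly $b$ ones. In case (iii) put $k=\delta$ and take $\mathcal D$ from Lemma 4(ii). In every case the first $k$ coordinates contain a one, and the last $\Delta$ coordinates contain exactly $b$ ones.

Apply Lemma 5 with $\eta=l^{-3}$, and let $m=|U|\ge l^3$. We build a hypergraph $\mathcal G_0$ with edges indexed by $U$, using independent samples of tuples.

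- Draw $n_1=\lfloor(1-5\epsilon)ml/\Delta\rfloor$ tuples. Each one with distinct entries yields a full vertex, which lies in the edges named by its last $\Delta$ entries.
- In cases (i) and (ii), draw $n_2=\lfloor\epsilon ml/k\rfloor$ further tuples. Each one with distinct entries yields a light vertex, which lies in the edges named by its first $k$ entries. In case (iii) put $n_2=0$.

Delete every vertex that lies in an edge of $\mathcal G_0$ of size at least $l$. The result is an auxiliary hypergraph $\mathcal G$. Let $\mathcal H$ be obtained from it by Lemma 3. Then $\mathcal H\in\mathcal U_l$, and in cases (ii) and (iii) also $\mathcal H\in\mathcal R_l$. Note that $n_1+n_2\le ml$.

**Claim 1** *With probability $1-O(1/l)$, at most $m/l$ of the tuples fail to yield a vertex of $\mathcal G$. In this event $P(\mathcal G)=O(\epsilon m)$.*

*Proof of Claim 1* Fix one tuple and condition on its entries. The number $Z$ of vertices that the other tuples put into a given edge is a sum of independent indicators. Its mean is at most $(n_1\Delta+n_2k)/m\le(1-4\epsilon)l$. By Theorem 1,
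$$\Pr(Z\ge l-1)\le\Pr\big(Z\ge(1-4\epsilon)l+3\epsilon l\big)\le\exp(-3\epsilon^2l)\le l^{-3}.$$
So a tuple fails with probability at most $\eta+\Delta l^{-3}$. The expected number of failures is $O(m/l^2)$, and Markov's inequality gives the first assertion.

In that event the edge sizes of $\mathcal G$ sum to at least $\Delta(n_1-m/l)=(1-O(\epsilon))ml$. There are at most $\epsilon ml$ light vertices. This gives the second assertion.

**Claim 2** *If the game has value at least $1-\zeta$, then $\mathrm{Opt}(\mathcal G)\le\mu m+bm/l$ with probability $1-O(1/l)$.*

*Proof of Claim 2* Take $C$ from Lemma 5(ii). The expected number of vertices whose demand is not met by $C$ is at most $2\eta ml=2m/l^2$. With probability at least $1-2/l$ there are at most $m/l$ of them. Each needs at most $b$ further edges.

**Claim 3** *Let $p=16\Delta\epsilon$. If the game has value at most $\zeta$, then with probability at least $1-1/l$ every set of edges that meets the demands of $\mathcal G_0$ has size at least $(1-p)m$.*

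*Proof of Claim 3* The *tests* are the $n_2$ further tuples in cases (i) and (ii), and the $n_1$ tuples in case (iii). We have $\epsilon^k\ge\ln l/l$ in the first two cases, and $\epsilon^{k-1}\ge\ln l/l$ in the third. Thus in all cases the number $T$ of tests satisfies
$$T\epsilon^{k-1}\ge\frac{m\ln l}{2\Delta},$$
and $p^k\ge l^{-2}\ge6\eta$.

Fix $I\subseteq U$ with $|I|=\lceil pm\rceil$. Say that a test *hits* $I$ if its entries are distinct and the first $k$ of them lie in $I$. By Lemma 5 this has probability at least $p^k-3\eta\ge p^k/2$. Hence no test hits $I$ with probability at most
$$\exp(-Tp^k/2)\le\exp(-4pm\ln l).$$
There are at most $(e/p)^{2pm}\le l^{2pm}$ choices of $I$. So all of them are hit with probability at least $1-l^{-2pm}\ge1-1/l$.

Suppose that a test hits $I$. In cases (i) and (ii), its light vertex is not covered by $U\setminus I$. In case (iii), its full vertex is covered at most $\Delta-\delta=b-1$ times. Thus no feasible set omits $\lceil pm\rceil$ edges, which proves Claim 3.

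In the event of Claim 1, a solution for $\mathcal G$ extends to one for $\mathcal G_0$ with at most $bm/l$ further edges. By the three claims and Lemma 3, there is $c_1=c_1(\Delta,b)$ such that, with probability $1-O(1/l)$,
$$\mathrm{Opt}(\mathcal H)\le(\mu+c_1\epsilon)\,ml^\Delta\quad\text{if the value is at least }1-\zeta,$$
$$\mathrm{Opt}(\mathcal H)\ge(1-c_1\epsilon)\,ml^\Delta\quad\text{if the value is at most }\zeta.$$
The quotient of the two bounds is $q-O(\epsilon)$. An algorithm with a smaller ratio would distinguish the two cases with bounded error, and so $\mathcal{NP}\subseteq\mathcal{BPP}$. ∎

## 5 An Alternative Rounding

Theorems 3 and 4 give the same exponent on $\mathcal R_l$ when $\Delta\le b(b-1)$. We now show that this condition cannot be weakened, and that Theorem 4(i) is tight when $b$ divides $\Delta$.

We use the basic semidefinite relaxation [20]. It has a unit vector $\mathbf y_0$, a vector $\mathbf y_E$ for each edge, and for each vertex $v$ a probability distribution on the subsets of $\Gamma(v)$ of size at least $b$. Write $\mathbb E_v$ for the expectation under this distribution, and $X_E$ for the indicator that $E$ is in the random subset. The program is
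$$\min\sum_Ex_E\quad\text{s.t.}\quad x_E=\langle\mathbf y_E,\mathbf y_0\rangle=\mathbb E_v(X_E),\quad\langle\mathbf y_E,\mathbf y_{E'}\rangle=\mathbb E_v(X_EX_{E'})$$
for all $v\in V$ and $E,E'\in\Gamma(v)$.

It has polynomial size, its value is at most $\mathrm{Opt}$, and $x$ is feasible for $b$-LP. As is customary we treat it as solved exactly. Exponentially small numerical errors are absorbed by the error terms below.

Put $\mathbf u_E:=\mathbf y_E-x_E\mathbf y_0$. For $E,E'\in\Gamma(v)$, the product $\langle\mathbf u_E,\mathbf u_{E'}\rangle$ is the covariance of $X_E$ and $X_{E'}$. In particular $\|\mathbf u_E\|^2=x_E(1-x_E)$.

---

**Algorithm 2:** Semidefinite rounding with repairing

**Input:** $\mathcal H\in\mathcal U_l$ and constants $\alpha,\gamma\ge0$  
**Output:** A cover $C$

1. Set $L:=\ln l$, $\sigma:=L^{-2}$, $s:=l^{-\alpha}L^{-8}$ and $t:=\sqrt{1+2\gamma L}$. Solve the relaxation.
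2. Partition $[0,1]$ into $\lceil1/\sigma\rceil$ intervals of length at most $\sigma$. For each interval $J$ set $F:=\{E:x_E\in J\}$ and perform $4l$ independent runs of steps 3 and 4.
3. Draw a standard Gaussian vector $\mathbf g$. Call $E\in F$ a *candidate* if $\langle\mathbf u_E,\mathbf g\rangle\ge t\|\mathbf u_E\|$.
4. Put every candidate into $D$ independently with probability $s$. Repair $\mathcal E\setminus D$.
5. Return the smallest cover found.

---

Tight and loose vertices now refer to this $x$ and this $\sigma$. For $S\subseteq F$ let $\psi(S)$ be the probability that all edges of $S$ are candidates, and let
$$\kappa(S):=\Big\|\sum_{E\in S}\mathbf u_E\Big\|^2\Big/\Big(\sum_{E\in S}\|\mathbf u_E\|\Big)^2 .$$

**Lemma 6** *Let $(v,S)$ be critical for one of the sets $F$ of step 2. Put $j=|S|$ and $z=x(S)$, and suppose that $z/j\le1-\frac1{2\Delta}$. Then $\kappa(S)$ is well defined, and the following hold.*

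*(i) $\kappa(S)\le1-1/z+O(\sigma)$.*

*(ii) If $v$ is tight, then $\kappa(S)\le\frac{(z-1)(b-z)}{z(\delta-z)}+O(\sigma)$.*

*(iii) If $\kappa(S)\le\kappa_0+O(\sigma)$ for a constant $\kappa_0>0$, then $\psi(S)=O(l^{-\gamma/\kappa_0})$. If $\kappa(S)=O(\sigma)$, then $\psi(S)=O(l^{-2})$.*

*Proof* By Lemma 2(i), $z/j\ge1/\delta$. So $z/j$ is bounded away from $0$ and $1$. Every $x_E$ with $E\in S$ is within $\sigma$ of $z/j$. Hence the denominator of $\kappa(S)$ is $z(j-z)+O(\sigma)$, and $z(j-z)=\Omega(1)$.

The numerator is the variance of $N:=\sum_{E\in S}X_E$ under the distribution at $v$. Since $S$ is critical, $1\le N\le j$. For every number $a$ we have
$$\mathrm{Var}(N)=(z-1)(a-z)+\mathbb E_v\big((N-1)(N-a)\big).$$

(i) For $a=j$ the last term is not positive.

(ii) Here $j=\delta$. Take $a=b$, and let $N':=\sum_{E\in\Gamma(v)}X_E\ge\max\{N,b\}$. Then $(N-1)(N-b)\le\delta(N'-b)$. As $v$ is tight, the right side has expectation at most $\delta\sigma$.

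(iii) If all edges of $S$ are candidates, then $\langle\sum_{E\in S}\mathbf u_E,\mathbf g\rangle\ge t\sum_{E\in S}\|\mathbf u_E\|$. Hence $\psi(S)\le\exp(-t^2/(2\kappa))$ for every positive $\kappa\ge\kappa(S)$. The first assertion follows from $t^2\ge2\gamma L$ and $\sigma L\le1$. For the second, $t\ge1$ gives $\psi(S)\le\exp(-\Omega(L^2))$. ∎

**Theorem 5** *Let $b\ge2$ and $\Delta\ge b+2$, and let $l$ be sufficiently large. With suitable $\alpha$ and $\gamma$, Algorithm 2 achieves ratio*
$$\frac\Delta b-\frac{l^{-\theta}}{(\ln l)^{14}}$$
*in each of the following settings:*

*(i) on $\mathcal U_l$ with $\theta=1/(q+1)$, provided that $b$ divides $\Delta$ or $\delta\ge q+4$;*

*(ii) on $\mathcal R_l$ with $\theta=1/\big(\delta-(b-1)^2/\delta\big)$, provided that $\Delta>b(b-1)$.*

*Proof* Put $\epsilon=l^{-\theta}$, and note that $\theta\le1/2$. We will always choose $\alpha+\gamma=\theta$. If $x(\mathcal E)>(\mu+\epsilon)m$, then every cover has size at most $(q-\Omega(\epsilon))\mathrm{Opt}$. So assume $x(\mathcal E)\le(\mu+\epsilon)m$.

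**Claim 4** *It suffices to find an interval for which $|F|=\Omega(\sigma^2m)$ and every critical pair $(v,S)$ satisfies $|S|\ge2$ and*
$$l^{-\alpha|S|}\,\psi(S)=\begin{cases}O(1/l)&\text{if }v\text{ is loose},\\O(\epsilon/l)&\text{if }v\text{ is tight}.\end{cases}\tag{5}$$

*Proof of Claim 4* Each edge of $F$ is a candidate with probability $\Omega(l^{-\gamma}/L)$. Hence $\mathbb E|D|=\Omega(\epsilon mL^{-13})$. A critical set $S$ lies in $D$ with probability
$$s^{|S|}\psi(S)\le L^{-16}\,l^{-\alpha|S|}\psi(S).$$
There are at most $ml$ tight vertices and, by Lemma 2(ii), at most $\epsilon mlL^2$ loose ones. So (5) gives $\mathbb E(Y)=O(\epsilon mL^{-14})$. By Lemma 1 the gain is $\Omega(\epsilon L^{-13})$, which exceeds $\epsilon L^{-14}$ for large $l$. This proves Claim 4.

*Part (i).* Here we use edges with small $x_E$. By Markov's inequality, the fraction of edges with $x_E\le\mu+\sigma$ is at least $\frac{\sigma-\epsilon}{\mu+\sigma}\ge\sigma/2$. Some interval contains $\Omega(\sigma^2m)$ of them. For this interval, $x_E\le\mu+2\sigma$ on $F$.

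Let $(v,S)$ be critical and put $j=|S|$. Lemma 2(i) gives $j\ge q$, so $j\ge2$. Since $x(S)\le j(\mu+2\sigma)$, Lemma 6 applies and yields
$$\kappa(S)\le\frac{j-q}j+O(\sigma).$$
If $j=q$, then $\psi(S)=O(l^{-2})$, and (5) holds. From now on let $j>q$, so that
$$\psi(S)=O\big(l^{-\gamma j/(j-q)}\big).\tag{6}$$

*Case 1: $q$ is an integer and $(\Delta,b)\neq(4,2)$.* Take $\alpha=\theta$ and $\gamma=0$. As $j\ge q+1$, we have $l^{-\alpha j}\le1/l$. If $v$ is tight, then $j=\delta\ge q+2$ by (2), so $l^{-\alpha j}\le\epsilon/l$.

*Case 2: $(\Delta,b)=(4,2)$.* Take $\alpha=0$ and $\gamma=1/3$. Now $j=3$, and (6) gives $\psi(S)=O(1/l)$. For $z=x(S)\in[1,2]$ we have $(z-1)(2-z)\le1/4$ and $z(3-z)\ge2$. If $v$ is tight, Lemma 6(ii) therefore gives $\kappa(S)\le1/8+O(\sigma)$. So $\psi(S)=O(l^{-8/3})=O(\epsilon/l)$.

*Case 3: $\delta\ge q+4$.* Take $\alpha=q\theta^2$ and $\gamma=\theta^2$, and put $a=j-q>0$. By (6), the left side of (5) is $O(l^{-\omega})$ with
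$$\omega=\theta^2(q+a)\Big(q+\frac1a\Big)=1+q\theta^2\Big(a+\frac1a-2\Big)\ge1 .$$
If $v$ is tight, then $a\ge4$, so $\omega\ge1+2q\theta^2\ge1+\theta$.

*Part (ii).* Here we use edges with large $x_E$. Regularity gives $l\,x(\mathcal E)\ge nb=\mu ml$. Hence at least $\sigma m$ edges have $x_E\ge\mu-\sigma$. Some interval contains $\Omega(\sigma^2m)$ of them. For this interval, $x_E\ge\mu-2\sigma$ on $F$.

From $\delta>(b-1)^2$ and $\delta\ge3$ we get $\delta\ge b+1$. Put $\kappa_0=(b-1)^2/\delta^2<1$, $\alpha=1/\delta$ and $\gamma=\kappa_0\theta$. Then $\alpha+\gamma=\theta$. Every critical set has size $\delta$, so $l^{-\alpha|S|}=1/l$. This settles (5) for loose vertices.

Let $v$ be tight and put $z=x(S)$. Then $z_0-2\delta\sigma\le z\le b+\sigma$, so Lemma 6 applies. The function
$$h(z):=(z-1)(b-z)-\kappa_0\,z(\delta-z)$$
is concave, and $h(z_0)=0$ by (3). Moreover,
$$h'(z_0)=b+1-2z_0-\kappa_0(\delta-2z_0)=-\frac{(\delta-b-1)(b-1+\kappa_0\delta)}{\Delta}\le0 .$$
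Therefore $h(z)\le h'(z_0)(z-z_0)\le O(\sigma)$. Lemma 6(ii) gives $\kappa(S)\le\kappa_0+O(\sigma)$, and Lemma 6(iii) gives $\psi(S)=O(l^{-\gamma/\kappa_0})=O(\epsilon)$. So (5) holds for tight vertices as well. ∎

**Corollary 1** *Let $b\ge2$ and $\Delta\ge b+2$ be fixed, and let $l\to\infty$. Assume the unique games conjecture and $\mathcal{NP}\not\subseteq\mathcal{BPP}$.*

*(i) If $b$ divides $\Delta$, the infimum of the achievable ratios on $\mathcal U_l$ is $\frac\Delta b-l^{-\frac b{\Delta+b}+o(1)}$.*

*(ii) The infimum of the achievable ratios on $\mathcal R_l$ is $\frac\Delta b-l^{-\frac1{\Delta-b}+o(1)}$ if and only if $\Delta\le b(b-1)$.*

*Proof* (i) Combine Theorems 4(i) and 5(i).

(ii) If $\Delta\le b(b-1)$, combine Theorems 3 and 4(iii). Otherwise $(b-1)^2/\delta<1$, so the exponent $\theta$ in Theorem 5(ii) is strictly smaller than $1/(\delta-1)=1/(\Delta-b)$. ∎

## 6 Future Work

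In general we have not determined the optimal exponent on $\mathcal U_l$ when $b$ does not divide $\Delta$, nor on $\mathcal R_l$ when $\Delta>b(b-1)$. In these ranges Algorithm 2 mixes independent coins with a Gaussian threshold. A matching lower bound may therefore need positively and negatively correlated tests in the same instance.

It is also open whether the logarithmic factors can be removed. The simplest case is $\mathcal R_l$ with $\Delta\le b(b-1)$, where the optimal gain lies between $\Omega(l^{-1/(\Delta-b)})$ and, under our assumptions, $O\big((\ln l/l)^{1/(\Delta-b)}\big)$.

## References

1. Alon, N., Spencer, J.: The Probabilistic Method, 2nd edn. Wiley, New York (2000)
2. Austrin, P., Håstad, J.: On the usefulness of predicates. arXiv:1204.5662 (2012)
3. Austrin, P., Khot, S., Safra, M.: Inapproximability of vertex cover and independent set in bounded degree graphs. Theory Comput. **7**, 27–43 (2011)
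4. Austrin, P., Mossel, E.: Approximation resistant predicates from pairwise independence. Comput. Complex. **18**(2), 249–271 (2009). Theorem numbers refer to arXiv:0802.2300
5. Bhattiprolu, V., Guruswami, V., Lee, E.: Approximate hypergraph coloring under low-discrepancy and related promises. arXiv:1506.06444 (2015)
6. El Ouali, M., Munstermann, P., Srivastav, A.: Randomized approximation for the set multicover problem in hypergraphs. Algorithmica **74**(2), 574–588 (2016)
7. Gorgi, A., El Ouali, M., Srivastav, A., Hachimi, M.: Approximation algorithm for the multicovering problem. arXiv:2003.06936 (2020)
8. Gorgi, A., El Ouali, M., Srivastav, A., Hachimi, M.: Repeated randomized algorithm for the multicovering problem. arXiv:2101.09080 (2021)
9. Guruswami, V., Lee, E.: Towards a characterization of approximation resistance for symmetric CSPs. In: Proc. APPROX/RANDOM (2015)
10. Hall, N.G., Hochbaum, D.S.: A fast approximation algorithm for the multicovering problem. Discrete Appl. Math. **15**, 35–40 (1986)
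11. Halperin, E.: Improved approximation algorithms for the vertex cover problem in graphs and hypergraphs. SIAM J. Comput. **31**(5), 1608–1623 (2002)
12. Karger, D., Motwani, R., Sudan, M.: Approximate graph coloring by semidefinite programming. J. ACM **45**(2), 246–265 (1998)
13. Khot, S.: On the power of unique 2-prover 1-round games. In: Proc. STOC, pp. 767–775 (2002)
14. Khot, S., Regev, O.: Vertex cover might be hard to approximate to within $2-\epsilon$. J. Comput. Syst. Sci. **74**(3), 335–349 (2008)
15. Krivelevich, M.: Approximate set covering in uniform hypergraphs. J. Algorithms **25**(1), 118–143 (1997)
16. Mitzenmacher, M., Upfal, E.: Probability and Computing. Cambridge University Press, Cambridge (2005)
17. Mossel, E.: Gaussian bounds for noise correlation of functions. Geom. Funct. Anal. **19**(6), 1713–1756 (2010)
18. OpenAI: The Unique Games Theorem. Preprint, github.com/openai/math (2026)
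19. Peleg, D., Schechtman, G., Wool, A.: Randomized approximation of bounded multicovering problems. Algorithmica **18**(1), 44–66 (1997)
20. Raghavendra, P.: Optimal algorithms and inapproximability results for every CSP? In: Proc. STOC, pp. 245–254 (2008)
21. Trevisan, L.: Non-approximability results for optimization problems on bounded degree instances. In: Proc. STOC, pp. 453–461 (2001)
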